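\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\title{On the limits of spectral preconditioners built by splitting Krylov vectors over subdomains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coarse grid space of the deflation, coarse grid correction and adapted deflation preconditioners can be enlarged by splitting $r$ approximate eigenvectors over $N$ subdomains. We study how much this can gain for the shifted Poisson matrix on a periodic grid in $d\ge2$ dimensions, cut into cubes of side $s$, with $r\le s^d/d!$. The vectors are taken from $m\ge s$ steps of an unpreconditioned Krylov process with Gaussian starting vectors. Let $p$ be the least integer with $\binom{p+d}{d}>r$. If $N$ is large enough, then with high probability no choice of the vectors, Ritz vectors included, raises the smallest nonzero eigenvalue by more than a factor $(Cm/s)^{2p}$. For fixed $r\ge\binom{p-1+d}{d}+d$, the exponent is attained from one starting vector, and the number of steps needed for an eigenvalue bound independent of $N$ grows like $sN^{1/(dp)}$ as $N\to\infty$. With $m=16s$ steps, $r$ starting vectors and $C\log N\le s\le N^{1/6}$, on the order of $(\log N)^d$ vectors are necessary and sufficient. This many also suffice for all diffusion coefficients of bounded contrast.
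\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}

\section{Introduction}
Let a Krylov subspace method be applied to
$$Ax=b,$$
with $A$ symmetric positive definite (SPD). To remove the small eigenvalues of $A$, one chooses a coarse grid space $\mathcal Z$ with basis $Z$ and forms the projection matrix $E=Z^TAZ$. The deflation, coarse grid correction and adapted deflation preconditioners \cite{TNVE} are
$$P_D=I-AZE^{-1}Z^T,\qquad P_C=I+ZE^{-1}Z^T,\qquad P_A=P_D+ZE^{-1}Z^T.$$

Zhao \cite{Zhao} bounds the three preconditioned spectra in terms of the angle between $\mathcal Z$ and the span of the lowest eigenvectors. For boundary value problems, \cite[section 5.2]{Zhao} extracts $r$ Ritz vectors from a Krylov subspace and splits them over $N$ subdomains, expecting the larger space to represent the low eigenvectors better. We ask how small the angle can be made in this way.

The perturbation analyses of Giraud and Gratton \cite{GG} and of Kahl and Rittich \cite{KR}, like that of \cite{Zhao}, take the error in the coarse grid space as given. Splitting goes back to the subdomain deflation of Nicolaides \cite{Nic}. It is applied to relaxed random vectors in adaptive smoothed aggregation \cite{aSA} and in the inexact deflation of L\"uscher \cite{Lus}, who attributes its success to a numerically observed local coherence of the low modes. Nearly exponential approximation bounds are known for spaces computed from local harmonic problems \cite{BL}, and such spaces can be sampled at random \cite{BS}. We know of no earlier lower bound that relates the number of split vectors to the number of Krylov steps spent on them.

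Our model problem is posed on the periodic grid $(\mathbb Z/n\mathbb Z)^d$, $d\ge2$. Let
\begin{equation}\label{de:A}
A=L+n^{-2}I,\qquad u^TLu=\sum_{\{x,y\}}\kappa_{xy}(u(x)-u(y))^2,\qquad 1\le\kappa_{xy}\le\beta,
\end{equation}
where the sum is over the edges of the grid. We call $A$ the \emph{Poisson matrix} if $\beta=1$. The eigenvalues of $A$ are $n^{-2}=\lambda_1\le\lambda_2\le\cdots$, and the first eigenvector is the constant vector $\mathbf 1$. As in the analysis of \cite{Zhao}, there is no one-level preconditioner.

Let $s$ divide $n$, cut the grid into $N=(n/s)^d$ cubes $Q_i$ of side $s$, and let $R_i$ be the restriction to $Q_i$. The \emph{split space} of $U=(u_1,\dots,u_r)$ is
$$\mathcal Z=\{z:\ R_iz\in\operatorname{range}(R_iU)\ \mbox{for all } i\}.$$
Let $\theta$ be the angle between $\mathbf 1$ and $\mathcal Z$. The angle used in \cite{Zhao} is at least $\theta$. Let $\mu$ be the smallest nonzero eigenvalue of $P_DA$. We call $\mathcal Z$ \emph{scalable} if $\mu\ge s^{-2}$. The vectors $u_j$ are taken from
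$$\mathcal K_m=\operatorname{span}\{A^jg_l:\ 0\le j\le m,\ 1\le l\le q\},$$
where $g_1,\dots,g_q$ are independent standard Gaussian vectors. Thus $q=1$ corresponds to one solve with a random right-hand side. Throughout the paper we assume
\begin{equation}\label{standing}
s\le m\le n/4,\qquad 1\le r\le s^d/d!.
\end{equation}
Let $D_j=\binom{j+d}{d}$, and define $p\ge1$ by
\begin{equation}\label{de:p}
D_{p-1}\le r<D_p.
\end{equation}
Since $D_{p-1}>p^d/d!$, we have $p<(d!\,r)^{1/d}\le s$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$ and $\beta$ unless stated otherwise.

Section 2 reduces the spectra to angles on the subdomains. Section 3 proves the main result: for the Poisson matrix and sufficiently many subdomains, with high probability every choice of $r$ vectors in $\mathcal K_m$ has $\sin\theta\ge(cs/m)^p$. Section 4 attains the exponent $p$ when $r\ge D_{p-1}+d$. Section 5 treats growing $r$ and variable coefficients.

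\section{Coarse grid subspace split over subdomains}
Let $\Pi$ be the orthogonal projector onto $\mathcal Z$. The following facts are essentially known. They allow us to discuss all three preconditioners through $\mu$.

\begin{lemma}\label{le:mu}
For every SPD matrix $A$ and every nonzero proper subspace $\mathcal Z$,
\begin{equation}\label{eq:mu}
\frac1\mu=\max_{u\ne0}\frac{\|(I-\Pi)u\|_2^2}{u^TAu}=\|(I-\Pi)A^{-1/2}\|_2^2.
\end{equation}
Moreover, $\lambda_{\min}(P_AA)=\min\{1,\mu\}$ and
$$\frac{\mu}{1+4\|A\|_2}\le\lambda_{\min}(P_CA)\le\mu.$$
The upper bound remains true if $E$ is replaced in $P_C$ by any SPD matrix.
\end{lemma}
\begin{proof}
Formula (\ref{eq:mu}) is \cite[Theorem 3.4]{KR}. The spectrum of $P_AA$ is that of $P_DA$ with the zeros replaced by ones \cite[Theorem 3.3]{TNVE}.

Next, $\lambda_{\min}(P_CA)=\min_y y^TP_Cy/y^TA^{-1}y$. For $y\perp\mathcal Z$ the numerator is $\|y\|_2^2$, whatever matrix replaces $E$. By (\ref{eq:mu}), the minimum over these $y$ is $\mu$. For the lower bound, put $u=A^{-1}y$ and $z=\Pi u$. The Cauchy--Schwarz inequality gives
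$$(u^TAu)^2=\big(y^T(u-z)+y^Tz\big)^2\le(y^TP_Cy)\big(\|u-z\|_2^2+z^TAz\big).$$
Since $z^TAz\le2u^TAu+2\|A\|_2\|u-z\|_2^2$ and $\mu\le\|A\|_2$, the last factor is at most $(1+4\|A\|_2)\mu^{-1}u^TAu$.
\end{proof}

On a lattice cube $Q$ with $h\ge2$ points per side, in any dimension, the least nonzero eigenvalue of the graph Laplacian is $4\sin^2(\pi/2h)\ge4/h^2$. This gives the Poincar\'e inequality
\begin{equation}\label{poincare}
\sum_{x\in Q}u(x)^2\le\frac{h^2}4\sum_{\{x,y\}\subset Q}(u(x)-u(y))^2\qquad\mbox{if }\sum_{x\in Q}u(x)=0.
\end{equation}
Put $\gamma=d/2+1/4>1$, and define the local sines and their mean by
$$\delta_i=s^{-d/2}\operatorname{dist}\big(R_i\mathbf 1,\operatorname{range}(R_iU)\big),\qquad \Delta=\Big(\frac1N\sum_i\delta_i^{2\gamma}\Big)^{1/\gamma}.$$
Then $\sin^2\theta=N^{-1}\sum_i\delta_i^2$, and so $\sin^2\theta\le\Delta\le N\sin^2\theta$.

\begin{lemma}\label{le:local}
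For the matrix (\ref{de:A}), every split space satisfies
$$n^2\sin^2\theta\le\frac1\mu\le\frac{s^2}2+Cn^2\Delta,\qquad \mu\le\lambda_{Nr+1}\le Cr^{2/d}s^{-2}.$$
\end{lemma}
\begin{proof}
Taking $u=\mathbf 1$ in (\ref{eq:mu}) gives the first inequality. Taking $u\perp\mathcal Z$ in the span of the lowest $Nr+1$ eigenvectors gives $\mu\le\lambda_{Nr+1}$. The Poisson matrix has eigenvalues $\omega_j$, indexed by the integer frequencies $j\in(-n/2,n/2]^d$, with $1+|j|^2\le n^2\omega_j\le C(1+|j|^2)$. As $A$ lies between the Poisson matrix and $\beta$ times that matrix, $\lambda_{Nr+1}\le C(Nr)^{2/d}n^{-2}=Cr^{2/d}s^{-2}$.

For the remaining inequality, write $R_iu$ as its mean plus a remainder. By (\ref{poincare}),
$$\|(I-\Pi)u\|_2^2\le\frac{s^2}2u^TAu+2\sum_i\delta_i^2\|R_iu\|_2^2.$$
Let $\langle\cdot\rangle$ be the mean over the grid, and normalize the Fourier coefficients by $\sum|\hat u_j|^2=\langle u^2\rangle$. Put $1/\gamma'=1-1/\gamma$ and $1/t=1/2+1/(2\gamma)$. The inequalities of H\"older and Hausdorff--Young give
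\begin{align*}
n^{-d}\sum_i\delta_i^2\|R_iu\|_2^2&\le\Delta\langle|u|^{2\gamma'}\rangle^{1/\gamma'}\le\Delta\Big(\sum_j|\hat u_j|^t\Big)^{2/t}\\
&\le\Delta\Big(\sum_j\omega_j^{-\gamma}\Big)^{1/\gamma}\sum_j\omega_j|\hat u_j|^2\le Cn^2\Delta\, n^{-d}u^TAu,
\end{align*}
where the last step uses $2\gamma>d$.
\end{proof}

By Lemma \ref{le:local}, splitting the single exact eigenvector $\mathbf 1$ gives a scalable space. Any loss of scalability is therefore caused by the inexactness of the vectors.

\section{Coarse grid subspace split from a Krylov subspace}
In this section $A$ is the Poisson matrix. A vector of $\mathcal K_m$ is white noise filtered over a distance $m$. Informally, on a subdomain it varies by a relative amount of at least $(cs/m)^p$ in each of $D_p-1$ directions, and a combination of $r<D_p$ vectors cannot cancel all of these variations. Two lemmas make this precise.

For a polynomial, $\|\cdot\|_1$ and $\|\cdot\|_2$ denote the norms of its coefficient vector. The first lemma is a quantitative form of the classical division estimate of Ehrenpreis and Malgrange.

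\begin{lemma}\label{le:product}
Let $a$ and $f$ be polynomials in $d$ variables, of total degrees at most $p$ and $T$. Then
$$\|af\|_2\ge\Big(\frac{p}{2^{d+1}e\,(T+p)}\Big)^p\|a\|_2\|f\|_2.$$
\end{lemma}
\begin{proof}
The Mahler measure $M(F)$ is the geometric mean of $|F|$ on the torus $\mathbb T^d=\{|w_1|=\dots=|w_d|=1\}$. It is multiplicative, and $|F(0)|\le M(F)\le\|F\|_2$. If $F$ has degree at most $p$ in each variable, then $\|F\|_1\le2^{dp}M(F)$; see \cite{Mahler}.

Let $\rho=p/(T+p)$. For $z\in\mathbb T^d$ put
$$F_z(w)=F\big(z_1(1+\rho w_1),\dots,z_d(1+\rho w_d)\big).$$
Substituting $w_j=(y_j-1)/\rho$ shows that $\|a\|_1\le(2/\rho)^p\|a_z\|_1$. Hence
$$(\rho/2^{d+1})^p\|a\|_2|f(z)|\le M(a_z)M(f_z)\le\|(af)_z\|_2.$$
For each $w\in\mathbb T^d$, Parseval's identity bounds the mean of $|(af)_z(w)|^2$ over $z$ by $(1+\rho)^{2(T+p)}\|af\|_2^2\le e^{2p}\|af\|_2^2$. Squaring the last display and averaging over $z$ proves the lemma.
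\end{proof}

Vectors from one Krylov subspace are correlated, so the second lemma must allow dependent entries. Bounds of this type are studied by Nie \cite{Nie}. Our proof adapts the rotation argument of Kane \cite{Kane}.

\begin{lemma}\label{le:gauss}
Let $X\in\mathbb R^{r\times r}$ have centered, jointly Gaussian entries. If $\operatorname{Var}(a^TXw)\ge1$ for all unit vectors $a$ and $w$, then $\mathbb P\{\sigma_{\min}(X)\le t\}\le rt$ for all $t>0$.
\end{lemma}
\begin{proof}
Adding $\epsilon$ times an independent standard Gaussian matrix preserves the hypothesis. By letting $\epsilon\to0$ at the end, we may assume that $\sigma_{\min}(X)$ is almost surely simple and positive.

Let $X'$ be an independent copy of $X$. Put $X_\phi=X\cos\phi+X'\sin\phi$ and $F(\phi)=\sigma_{\min}(X_\phi)$. If $F(\phi)=y$, then $\det(X_\phi^TX_\phi-y^2I)=0$. This trigonometric polynomial in $\phi$ has degree at most $2r$, and it vanishes identically for at most $r$ values $y>0$. So the Lipschitz function $F$ takes almost every value at most $4r$ times, and the area formula gives
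$$\int_0^{2\pi}|F'(\phi)|\,1_{\{F(\phi)\le t\}}\,d\phi\le4rt.$$
For fixed $\phi$, the matrices $X_\phi$ and $X_{\phi+\pi/2}$ are independent copies of $X$. Also $F'(\phi)=a^TX_{\phi+\pi/2}w$, where $a$ and $w$ are unit singular vectors of $X_\phi$. Thus $\mathbb E(|F'(\phi)|\mid X_\phi)\ge\sqrt{2/\pi}$. Taking expectations yields $\mathbb P\{\sigma_{\min}(X)\le t\}\le\sqrt{2/\pi}\,rt$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $A$ be the Poisson matrix, and assume (\ref{standing}) and (\ref{de:p}). There are constants $c$ and $C$, depending only on $d$, with the following property. If
\begin{equation}\label{large}
N\ge C\,qs\,(m/s)^{d+1}\,r\log(2r),
\end{equation}
then with probability at least $1-\exp(-c(n/m)^d)$, simultaneously for all $u_1,\dots,u_r\in\mathcal K_m$,
$$\sin\theta\ge\Big(\frac{cs}m\Big)^p,\qquad \mu\le\lambda_1\Big(\frac m{cs}\Big)^{2p}.$$
\end{theorem}
\begin{proof}
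Let $K$ be the matrix with columns $A^jg_l$. Enlarging the span of the $u_j$ can only decrease each $\delta_i$. So it suffices to consider $U=KS$, where $S$ has full column rank and $\min\{r,q(m+1)\}$ columns. We rename this number $r$ and keep $p$, since only $r<D_p$ and $p<s$ are used below. We first treat a fixed $S$ and then make the estimate uniform.

\emph{Step 1: a variance bound.} Consider the subdomain $Q=\{0,\dots,s-1\}^d$, and put $h=\lfloor s/(p+1)\rfloor\ge s/(4p)$. The $D_p$ cells
$$h\alpha+\{0,\dots,h-1\}^d,\qquad \alpha\in\mathbb N_0^d,\quad|\alpha|\le p,$$
are disjoint subsets of $Q$. Let $Y\in\mathbb R^{D_p\times r}$ contain the means of $u_1,\dots,u_r$ over these cells, and let $y^T$ be its row with $\alpha=0$.

Fix $w\ne0$. Then $Uw=\sum_lf_l(A)g_l$, with polynomials $f_l$ of degree at most $m$ that are not all zero. By translation invariance,
$$(Yw)_\alpha=\sum_l\sum_x\psi_l(x-h\alpha)g_l(x),$$
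where $\psi_l$ is $f_l(A)$ applied to $h^{-d}$ times the indicator of the cell $\alpha=0$. All these translates are supported in $\{-m,\dots,m+s-1\}^d$. Since $2m+s<n$, we may regard them as functions on $\mathbb Z^d$. The Fourier transform shows that $\psi_l\ne0$ when $f_l\ne0$. Therefore
$$\operatorname{Var}(y^Tw)=\sum_l\|\psi_l\|_2^2>0,\qquad \operatorname{Var}(a^TYw)=\sum_l\Big\|\sum_\alpha a_\alpha\psi_l(\cdot-h\alpha)\Big\|_2^2.$$

On each residue class modulo $h\mathbb Z^d$, the values of $\psi_l$ are the coefficients of a polynomial of total degree at most $T=3dm/h\le12dpm/s$. The sum over $\alpha$ multiplies this polynomial by $\sum a_\alpha z^\alpha$. Applying Lemma \ref{le:product} to every class gives
\begin{equation}\label{variance}
\operatorname{Var}(a^TYw)\ge\eta^2\|a\|_2^2\operatorname{Var}(y^Tw),\qquad \eta=\Big(\frac{s}{13\cdot2^{d+1}e\,d\,m}\Big)^p.
\end{equation}

\emph{Step 2: one subdomain.} Put $t=\eta/(10r^{3/2})$, and consider the event
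\begin{equation}\label{event}
\det\big((Y,\mathbf 1)^T(Y,\mathbf 1)\big)>t^2\det(Y^TY).
\end{equation}
It says that $Y$ has rank $r$ and that $\operatorname{dist}(\mathbf 1,\operatorname{range}Y)>t$. We claim that its probability is at least $1/2$.

The event is unchanged when $S$ is multiplied on the right by a nonsingular matrix, so we may assume that $y$ is standard Gaussian. Since $r<D_p$, there is a matrix $B\in\mathbb R^{D_p\times r}$ with orthonormal columns and $B^T\mathbf 1=0$. By (\ref{variance}), Lemma \ref{le:gauss} and Markov's inequality, with probability at least $1/2$ we have both
$$\sigma_{\min}(B^TY)>\frac{\eta}{4r}\qquad\mbox{and}\qquad\|y\|_2\le2\sqrt r.$$
In that case $Y$ has rank $r$. For any $w$, put $\epsilon=\|Yw-\mathbf 1\|_2$. Then $\|B^TYw\|_2\le\epsilon$, so $\|w\|_2\le4r\epsilon/\eta$, and
$$1\le\epsilon+|y^Tw|\le9r^{3/2}\epsilon/\eta.$$
This proves the claim.

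Since $\sum_{x\in Q}((Uw)(x)-1)^2\ge h^d\|Yw-\mathbf 1\|_2^2$ and $r<2^{p+d}$, the event (\ref{event}) on a subdomain $Q_i$ implies
\begin{equation}\label{delta}
\delta_i\ge(4p)^{-d/2}t\ge(cs/m)^p.
\end{equation}

\emph{Step 3: all $S$ at once.} Choose $J=\lfloor n/(4m)\rfloor^d\ge(n/(8m))^d$ subdomains with spacing $s\lceil3m/s\rceil$ in each direction. Their $m$-neighborhoods are disjoint. The restrictions of $(g_1,\dots,g_q)$ to these neighborhoods are thus $J$ independent, identically distributed samples, and each determines the event (\ref{event}) on its subdomain.

For a given sample, (\ref{event}) is a polynomial inequality of degree at most $2r$ in the $k=q(m+1)r$ entries of $S$. By Warren's bound in the form \cite[Corollary 2.1]{GJ}, $J\ge k$ polynomials of degree at most $2r$ in $k$ variables have at most $(16erJ/k)^k$ sign patterns. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL} applies to any class of events that produces at most $H$ patterns on $J$ samples. It states that, with probability at least $1-8He^{-J\epsilon^2/32}$, all empirical frequencies are within $\epsilon$ of the corresponding probabilities.

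Take $\epsilon=1/4$. By (\ref{large}), $J/k$ exceeds a large multiple of $\log(2r)$, so
$$8(16erJ/k)^ke^{-J/512}\le8e^{-J/1024}.$$
Outside an event of this probability, the chosen family is \emph{good}: for every $S$ of full column rank, at least $J/4$ of its members satisfy (\ref{delta}).

The same holds for each of the $N$ translates of the family by multiples of $s$. By Markov's inequality, at least half of the translates are good with probability at least $1-16e^{-J/1024}$. Each subdomain belongs to exactly $J$ translates. Hence, for every $S$, at least $N/8$ subdomains satisfy (\ref{delta}). The theorem follows from $\sin^2\theta=N^{-1}\sum\delta_i^2$ and Lemma \ref{le:local}, after decreasing $c$.
\end{proof}

Theorem \ref{th:lower} allows the vectors to depend on $g_1,\dots,g_q$ in any way. It therefore covers Ritz vectors, harmonic Ritz vectors, and restarted methods of total degree at most $m$. By Lemma \ref{le:mu}, the bound on $\mu$ also holds for $\lambda_{\min}(P_AA)$ and $\lambda_{\min}(P_CA)$. Some assumption on the starting vectors is unavoidable, because the start $\mathbf 1$ needs no iteration.

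The eigenvalue bound carries over to the unshifted Dirichlet Laplacian $A_0$ on $\{0,\dots,n-1\}^d$. Indeed, $f(A_0)g_l=f(L)g_l$ at distance more than $m$ from the boundary, and (\ref{large}) with $C$ large gives $m\le n/(100d)$. Let $u(x)$ be the smaller of $1$ and $50d/n$ times the distance from $x$ to the boundary. Then $u^TA_0u\le Cn^{d-2}$, and $u=1$ on all but $N/16$ subdomains. At least $N/16$ subdomains thus have both $u=1$ and (\ref{delta}). Formula (\ref{eq:mu}) gives $\mu\le n^{-2}(Cm/s)^{2p}$.

\begin{corollary}\label{co:steps}
Let $A$ be the Poisson matrix, and assume (\ref{standing}), $r>d$, $qs\le N^{1/5}$ and $N\ge C$. If
$$m\le c\,sN^{1/(dp)},$$
then with probability at least $1-\exp(-c\sqrt N)$ no $r$ vectors of $\mathcal K_m$ have a scalable split space.
\end{corollary}
\begin{proof}
We have $p\ge2$ because $r>d$. Hence $(m/s)^{d+1}\le N^{3/4}$ and $(n/m)^d\ge\sqrt N$. For $c\le1/e$, the hypothesis and $m\ge s$ imply $p\le\log N$, so $r\le(1+\log N)^d$. Thus (\ref{large}) holds for large $N$. If $c$ is smaller than the constant of Theorem \ref{th:lower}, that theorem gives $\mu<n^{-2}N^{2/d}=s^{-2}$.
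\end{proof}

\section{Sharpness for a fixed number of vectors}
We now attain the exponent of Theorem \ref{th:lower} with one starting vector. In the next theorem, $p$ may be any positive integer for which the stated condition on $r$ holds.

\begin{theorem}\label{th:fixed}
Let $A$ be the Poisson matrix, and assume (\ref{standing}) and $r\ge D_{p-1}+d$. There are polynomials $f_1,\dots,f_r$ of degree at most $m$ such that the split space of the vectors $u_j=f_j(A)g_1$ satisfies, for each $0<\epsilon<1$ with probability at least $1-\epsilon$,
$$\sin^2\theta\le\frac C\epsilon\Big(\frac sm\Big)^{2p},\qquad \frac1\mu\le\frac{s^2}2+\frac C\epsilon\,n^2\Big(\frac sm\Big)^{2p}.$$
Here $C$ depends only on $d$ and $p$.
\end{theorem}
\begin{proof}
Constants in this proof may depend on $p$. By Lemma \ref{le:local} and Markov's inequality, it suffices to show that $\mathbb E\Delta\le C(s/m)^{2p}$. We may take $r=D_{p-1}+d$. We may also assume that $m$ exceeds any given constant, because $\Delta\le1$.

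Put $\nu=pr+d$ and $k=\lfloor m/\nu\rfloor$. With the Chebyshev polynomial $T_k$, define a power of the Fej\'er kernel and the vectors $u_j$ by
$$\varphi(t)=\Big(2d\,\frac{1-T_k(1-t/(2d))}{k^2t}\Big)^\nu,\qquad u_j=k^{d/2}(k^2L)^{p(j-1)}\varphi(L)g_1.$$
The degrees are at most $p(r-1)+\nu(k-1)\le m$. On $[0,4d]$ we have $0\le\varphi(t)\le\min\{1,(4d/(k^2t))^\nu\}$. As $k\to\infty$, $\varphi(\tau/k^2)$ tends locally uniformly to
$$\Phi(\tau)=\big(2d(1-\cos\sqrt{\tau/d})/\tau\big)^\nu.$$

The symbol of $L$ is $t(\xi)=4\sum_l\sin^2(\xi_l/2)$, which is comparable to $|\xi|^2$ on $[-\pi,\pi]^d$. Define
$$F_j(\zeta)=\big(k^2t(\zeta/k)\big)^{p(j-1)}\varphi\big(t(\zeta/k)\big)\quad\mbox{on }[-\pi k,\pi k]^d,$$
and $F_j=0$ elsewhere. Then $|F_j(\zeta)|\le C(1+|\zeta|)^{-2p-2d}$. For $x,x'\in\{0,\dots,m\}^d$ the filters do not wrap around the periodic grid, so
\begin{equation}\label{cov}
\mathbb E\,u_j(x)u_{j'}(x')=(2\pi)^{-d}\int_{\mathbb R^d}e^{\mathrm i(x-x')\cdot\zeta/k}F_j(\zeta)F_{j'}(\zeta)\,d\zeta.
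\end{equation}

Let $\nabla^\alpha$ denote forward differences, and define $X\in\mathbb R^{D_{p-1}\times r}$ by
$$X_{\alpha j}=k^{|\alpha|}\nabla^\alpha u_j(0),\qquad|\alpha|<p.$$
By (\ref{cov}) and dominated convergence, the covariance matrix of the entries of $X$ tends to $(2\pi)^{-d}$ times the Gram matrix of the functions
$$(\mathrm i\zeta)^\alpha|\zeta|^{2p(j-1)}\Phi(|\zeta|^2).$$
These are linearly independent, because the degree $|\alpha|+2p(j-1)$ determines $j$. So for large $m$ the covariance matrix lies between $cI$ and $CI$. The density of $X$ is then at most a constant times that of $\sqrt C\,G$, where $G$ is standard Gaussian of the same size.

The squared Frobenius norm of the pseudoinverse $G^+$ is the sum of the inverse squared distances from each row to the span of the others. Each squared distance is $\chi^2$ with $d+1$ degrees of freedom. Hence $X$ has full row rank almost surely, and
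\begin{equation}\label{inverse}
\mathbb E\|X^+\|_2^{d+3/4}\le C.
\end{equation}

On $Q_1=\{0,\dots,s-1\}^d$ consider the remainders in Newton's formula,
$$e_j(x)=u_j(x)-\sum_{|\alpha|<p}\binom x\alpha\nabla^\alpha u_j(0).$$
The corresponding symbol satisfies
$$\Big|e^{\mathrm ix\cdot\xi}-\sum_{|\alpha|<p}\binom x\alpha\prod_l(e^{\mathrm i\xi_l}-1)^{\alpha_l}\Big|\le C(s|\xi|)^p.$$
To see this, note that the term with index $\alpha$ in the full binomial expansion is at most $(s|\xi|)^{|\alpha|}/\alpha!$. Sum the omitted terms if $s|\xi|\le1$, and the displayed terms otherwise. By (\ref{cov}), each $e_j(x)$ is therefore a centered Gaussian variable with variance at most $C(s/m)^{2p}$.

Let $w$ be the column of $X^+$ with index $\alpha=0$. Then $Uw-\mathbf 1=\sum_jw_je_j$ on $Q_1$, and so
$$\delta_1\le\|X^+\|_2\Big(s^{-d}\sum_{x\in Q_1}\sum_je_j(x)^2\Big)^{1/2}.$$
By Minkowski's inequality, the second factor has $L^t$ norm at most $C_t(s/m)^p$ for every finite $t\ge2$. Since $2\gamma=d+1/2$, H\"older's inequality and (\ref{inverse}) give $(\mathbb E\delta_1^{2\gamma})^{1/\gamma}\le C(s/m)^{2p}$. All $\delta_i$ have the same distribution, so Jensen's inequality gives the same bound for $\mathbb E\Delta$.
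\end{proof}

Fix $r$ with $D_{p-1}+d\le r<D_p$, and assume (\ref{large}). Theorems \ref{th:lower} and \ref{th:fixed} and Lemma \ref{le:local} show that, with probability at least $0.9$, the best value of $\mu$ over all choices of $r$ vectors in $\mathcal K_m$ is within constant factors of
$$\min\{s^{-2},\ \lambda_1(m/s)^{2p}\}.$$
The factors depend only on $d$ and $p$. For large $N$ with $qs\le N^{1/5}$, the least $m\ge s$ that permits a scalable space has the order $sN^{1/(dp)}$. The vectors that attain this are explicit filters, and we do not claim that Ritz vectors attain it.

Table \ref{ta:plane} lists the first cases in the plane. The values $r=15,16,20$ used in \cite{Zhao} all have $p=5$. Those experiments also use a Schwarz preconditioner, high contrast and few subdomains, so our theorems do not predict their iteration counts.

\begin{table}[htbp]
\caption{Krylov steps needed for a scalable split space as $N\to\infty$, for the Poisson matrix with $d=2$.}\label{ta:plane}
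\centering\small
\begin{tabular}{|c|c|c|c|c|}\hline
number of vectors $r$ & 3--5 & 6--9 & 10--14 & 15--20\\ \hline
necessary order of $m/s$ & $N^{1/4}$ & $N^{1/6}$ & $N^{1/8}$ & $N^{1/10}$\\ \hline
proved sufficient for $r=$ & 5 & 8--9 & 12--14 & 17--20\\ \hline
\end{tabular}
\end{table}

\section{Sharpness for a growing number of vectors}
The constants in Corollary \ref{co:steps} do not depend on $r$. Under its assumptions, scalability therefore requires
$$r^{1/d}\log(2m/s)\ge c\log N.$$
We show that a condition of the same form is sufficient, with $r$ starting vectors, for every matrix (\ref{de:A}).

Give the edges of $\mathbb Z^{d+1}$ weights $\kappa_{zz'}\in[1,\beta]$. A function $w$ is \emph{harmonic} if $\sum_{z'\sim z}\kappa_{zz'}(w(z)-w(z'))=0$ for all $z$. Let $\mathcal D_\rho(w)$ be the sum of $\kappa_{zz'}(w(z)-w(z'))^2$ over the edges inside the cube $|z|_\infty\le\rho$. The next lemma combines the Caccioppoli argument used in \cite{BL} with the determinant argument of Colding and Minicozzi \cite{CM} and Li \cite{Li}.

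\begin{lemma}\label{le:harmonic}
There is a positive integer $C_1$, depending only on $d$ and $\beta$, with the following property. Let $1\le\nu\le s$ and $\ell\ge0$ be integers, and put $k=C_1\nu^d$. Every space of harmonic functions of dimension $2k$ contains a function $w\ne0$ with
$$\mathcal D_s(w)\le2^{-\ell}\,\mathcal D_{s\exp(4\ell/\nu)}(w).$$
\end{lemma}
\begin{proof}
Let $\rho\ge s$ be an integer and $h=\lceil\rho/\nu\rceil\le\min\{\rho,2\rho/\nu\}$. Let $\chi$ equal $1$ for $|z|_\infty\le\rho$, vanish for $|z|_\infty\ge\rho+h$, and be linear in $|z|_\infty$ in between. Testing the equation of a harmonic $w$ with $\chi^2w$ gives
\begin{align*}
\mathcal D_\rho(w)\le\mathcal D_\infty(\chi w)&=\sum_{\{z,z'\}}\kappa_{zz'}w(z)w(z')(\chi(z)-\chi(z'))^2\\
&\le\frac{(d+1)\beta}{h^2}\sum_{\rho\le|z|_\infty\le\rho+h}w(z)^2.
\end{align*}
Put $C_0=2\sqrt{(d+1)\beta}$. Tile the lattice by cubes of side $\lceil h/C_0\rceil$, and keep those that meet the shell in the last sum. They lie in $\rho-h\le|z|_\infty\le\rho+2h$, so their number is at most $C(\rho/h)^d\le k$ for a suitable $C_1$.

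Suppose that $w$ has mean zero on all these cubes. If their side is $1$, the last sum vanishes. Otherwise their side is at most $2h/C_0$, and (\ref{poincare}) applies. In both cases
\begin{equation}\label{layer}
4\mathcal D_\rho(w)\le\mathcal D_{\rho+2h}(w).
\end{equation}

Regard the $\mathcal D_\rho$ as quadratic forms on the given space. If $\mathcal D_s$ is singular, there is nothing to prove. Otherwise $\mathcal D_{\rho+2h}\ge\mathcal D_\rho>0$, and (\ref{layer}) holds on a subspace of dimension at least $k$. The minimax theorem gives $\det\mathcal D_{\rho+2h}\ge4^k\det\mathcal D_\rho$. Starting from $\rho=s$, repeat this step $\ell$ times. The final radius $\rho'$ is at most $s(1+4/\nu)^\ell\le s\exp(4\ell/\nu)$. The $2k$ eigenvalues of $\mathcal D_{\rho'}$ relative to $\mathcal D_s$ have product at least $4^{k\ell}$, so one of them is at least $2^\ell$.
\end{proof}

\begin{theorem}\label{th:rough}
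Let $A$ be any matrix of the form (\ref{de:A}). Assume (\ref{standing}), $q=r$, $m\ge16s$ and
\begin{equation}\label{enough}
r^{1/d}\log(m/s)\ge C\log n,
\end{equation}
with $C$ sufficiently large in terms of $d$ and $\beta$. There is a polynomial $\varphi$ of degree $m$, depending only on $d,\beta,s,m,r$, such that with probability at least $1-1/n$ the split space of the vectors $u_j=\varphi(L)g_j$ satisfies
$$\mu\ge\max\{s^{-2},\ c\,r^{2/d}m^{-2}\}.$$
\end{theorem}
\begin{proof}
Let $\nu$ be the largest integer for which $k=C_1\nu^d$ satisfies $4k+1\le r$. By (\ref{enough}), $r$ exceeds a large constant, so $cr^{1/d}\le\nu\le s$. Put
$$\ell=\Big\lfloor\frac\nu4\log\frac m{8s}\Big\rfloor,\qquad\tau=(\ell/m)^2\le1,\qquad\Gamma=4d\beta\ge\|L\|_2.$$
Then $\ell\ge cr^{1/d}\log(m/s)$, which is a large multiple of $\log n$. Define
$$\varphi(t)=\frac{T_m(1+2(\tau-t)/\Gamma)}{T_m(1+2\tau/\Gamma)}.$$
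Recall that $T_m(1+2y^2)=\cosh(2m\operatorname{arsinh}y)$. The functions $\log\cosh$ and $\operatorname{arsinh}$ are $1$-Lipschitz, and $\operatorname{arsinh}y\ge y/2$ on $[0,1]$. It follows that
\begin{equation}\label{filter}
e^{-m\sqrt t}\le\varphi(t)\le1\ \mbox{ on }[0,\tau],\qquad|\varphi(t)|\le2e^{-\ell/\sqrt\Gamma}\ \mbox{ on }[\tau,\Gamma].
\end{equation}

Let $(t_j,v_j)$ be orthonormal eigenpairs of $L$, and let $W_\tau$ be its spectral projector for $[0,\tau]$. For $u=\sum a_jv_j$ in the range of $W_\tau$, put
$$w(x,y)=\sum_ja_j\cosh(y\xi_j)v_j(x),\qquad2\cosh\xi_j-2=t_j,\quad0\le\xi_j\le\sqrt\tau.$$
Extend $w$ and $\kappa$ periodically in $x$, and give the edges in the direction $y$ weight $1$. Then $w$ is harmonic on $\mathbb Z^{d+1}$ and $w(\cdot,0)=u$. Over one period, $\|w(\cdot,y)\|_2\le e^{|y|\sqrt\tau}\|u\|_2$. Hence $\mathcal D_{m/8}(w)\le Cn\,e^{\ell/4}\|u\|_2^2$.

Place the origin at a corner of $Q_i$, and note that $s\exp(4\ell/\nu)\le m/8$. By Lemma \ref{le:harmonic} and (\ref{poincare}), every subspace of dimension $2k+1$ of the range of $W_\tau$ contains a vector $u\ne0$, with mean zero on $Q_i$, such that
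$$\|R_iu\|_2^2\le s^2\mathcal D_s(w)\le Cn^3\,2^{-\ell}e^{\ell/4}\|u\|_2^2.$$
So the singular values, in decreasing order, satisfy $\sigma_{2k+1}(R_iW_\tau)\le Cn^{3/2}e^{-\ell/5}$. Together with (\ref{filter}), this gives
$$\sigma_{2k+1}(R_i\varphi(L))\le Cn^{3/2}e^{-c_1\ell},\qquad c_1=\min\{1/5,\Gamma^{-1/2}\}.$$

We use \cite[Theorem 10.5]{HMT} in the following form. Let both dimensions of $B$ be at least $r\ge4k+1$, let $G$ be standard Gaussian with $r$ columns, and let $P$ be the orthogonal projector onto the range of $BG$. Then
$$\mathbb E\|(I-P)B\|_F\le\sqrt2\Big(\sum_{j>2k}\sigma_j(B)^2\Big)^{1/2}.$$
Taking $B=R_i\varphi(L)$ and summing over $i$ gives $\mathbb E\|(I-\Pi)\varphi(L)\|_2\le Cn^{d+2}e^{-c_1\ell}$. By Markov's inequality and (\ref{enough}), with probability at least $1-1/n$ we have $\|(I-\Pi)\varphi(L)\|_2\le e^{-c_1\ell/2}$.

Let $\tau'=(c_1\ell/(4m))^2\le\tau$. On this event, the lower bound in (\ref{filter}) yields
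$$\sin\theta\le\|(I-\Pi)W_{\tau'}\|_2\le e^{-c_1\ell/4}.$$
Since $\Delta\le N\sin^2\theta$, Lemma \ref{le:local} gives $1/\mu\le s^2$ once the constant in (\ref{enough}) is large. Splitting $A^{-1/2}$ by $W_{\tau'}$ in (\ref{eq:mu}) also gives
$$\mu^{-1/2}\le(\tau')^{-1/2}+ne^{-c_1\ell/4}\le2(\tau')^{-1/2}\le Cm\,r^{-1/d}.$$
This completes the proof.
\end{proof}

For $m=16s$, Theorem \ref{th:rough} and Lemma \ref{le:local} give $\mu\ge c\lambda_{Nr+1}$. The split space of $r$ filtered random vectors is then within a constant factor of the space spanned by $Nr$ exact eigenvectors. The number of vectors that this takes has the optimal order.

\begin{corollary}
Let $A$ be the Poisson matrix, and let $m=16s$, $q=r\le s^d/d!$, $s\le N^{1/6}$ and $N\ge C$.
\begin{enumerate}
\item If $r\le c(\log N)^d$, then with probability at least $1-\exp(-c\sqrt N)$ no $r$ vectors of $\mathcal K_m$ have a scalable split space.
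\item If $r\ge C(\log N)^d$, then with probability at least $1-1/n$ the vectors of Theorem \ref{th:rough} have one.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, (\ref{large}) holds for large $N$, and $p<(d!\,c)^{1/d}\log N$. Theorem \ref{th:lower} gives $\mu\le n^{-2}C^{2p}$, which is less than $n^{-2}N^{2/d}=s^{-2}$ for small $c$. In the second case, (\ref{enough}) holds because $n=sN^{1/d}\le N$.
\end{proof}

The second case is compatible with $r\le s^d/d!$ as soon as $s$ exceeds a suitable multiple of $\log N$.

\section{Conclusion}
The angle in the perturbation bounds of \cite{Zhao} cannot be reduced at will by splitting Krylov vectors. For the Poisson matrix with Gaussian starting vectors and sufficiently many subdomains, its sine is with high probability at least $(cs/m)^p$, however the $r$ vectors are extracted. The exponent is exact for $D_{p-1}+d\le r<D_p$. In the ranges stated above, a scalable space costs a power of $N$ in Krylov steps when $r$ is fixed, and on the order of $(\log N)^d$ vectors when $m=16s$. We have not determined the exact exponent for the first $d$ values of $r$ in each range. The lower bound also does not cover Krylov subspaces of a Schwarz preconditioned matrix, or setups that use the current coarse grid space to improve the vectors \cite{aSA,Lus}.

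\end{document}
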